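# A sharp error floor for pointwise estimation of local spectra on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Local spectra of a non-stationary random field can be estimated from an ensemble by applying isotropic filters and processing their outputs at each point separately. The Locally Stationary Ensemble Filter of Tsyrulnikov and Sotskiy fits its convolution model on the sphere in this way. We find the accuracy limit of this design. Let the spectral functions have four bounded derivatives in space and in wavenumber. Let $L$ be the process length scale and $\Lambda$ the non-stationarity length scale, with $L$ small and $L\le\Lambda\le1$. For large ensembles, the best worst-case error at a given point then has the exact order $(L/\Lambda)^2$. The lower bound holds for all filters, all nonlinear post-processing and all ensemble sizes. An estimator that combines five points attains a smaller order. The ambiguity behind the bound is also typical. With $n$ wavenumbers and spectral functions of spatial degree at most $Q$, where $2\le Q<n/6$, almost every model leaves at least $n-6Q$ degrees of freedom of its local spectrum undetermined. Finally, we give a counterexample to the published statement that the mean absolute error of the linear version of the estimator tends to zero.

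## 1. Introduction

An ensemble Kalman filter has to infer prior covariances from few members. Tsyrulnikov and Sotskiy (2024), hereafter TS, regularize this problem with a process convolution model in the sense of Higdon et al. (1999). Its parameters are local spectra, one for each point of the sphere. To estimate them, TS pass the ensemble through isotropic bandpass filters. The sample variances of the outputs at a point are converted into the spectrum at that point, either by a linear solver or by a neural network.

Treating the points separately is what makes the method affordable in high dimensions. We ask how much accuracy this costs when the filters, the conversion and the ensemble size can all be chosen freely.

### 1.1. Related work

The closest results known to us are the following.

1. TS bound the non-stationarity error of a band variance by $O(L_{\mathcal H}/\Lambda)$, where $L_{\mathcal H}$ is the length scale of the filter. Their Proposition 4.1 states that the error of the linear estimator vanishes for large ensembles if the passbands are suitably widened. They give no lower bound.

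2. Estimating an evolving spectrum from squared filter outputs goes back to Priestley (1965). Mélard and Herteleer (1989) improved the upper bound on its non-stationarity bias. Related wavelet variances are used in data assimilation (Pannekoucke et al., 2007).

3. Neumann and von Sachs (1997) obtained convergence rates in the framework of Dahlhaus (1997). There the non-stationarity becomes slower as the sample grows. In an ensemble it stays fixed.

4. Kozek and Riedel (1994) constructed unbiased quadratic estimators of generalized Wigner–Ville spectra of underspread processes. Unlike the local spectra of TS, these targets are linear in the covariance. Anderes and Guinness (2016) computed the second-order bias of a quadratic estimator in another non-stationary model.

5. For isotropic fields on the sphere, Faÿ and Guilloux (2008) proved consistency of a needlet spectral estimator, and Marceca et al. (2026) found minimax rates under partial observation. One lower bound in the latter paper uses two isotropic fields that are indistinguishable on the observed region. We also use an indistinguishable pair, but our ambiguity is created by non-stationarity.

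### 1.2. Motivation and contributions

A bias bound for one estimator leaves open whether better filters or a larger network could remove the bias. We therefore grant the estimator the outputs of *all* isotropic filters at the point of interest. Our contributions are:

- Explicit pairs of positive, smooth models whose local spectra at a point differ, although all filter outputs at that point have the same joint distribution.
- Matching lower and upper bounds of order $(L/\Lambda)^2$ on the large-ensemble error at a given point, over the smooth class of Definition 2.2. On the same class, a five-point estimator has error $O((L/\Lambda)^{13/6})$.
- A proof that almost every model of spatial degree at most $Q$ is ambiguous when $2\le Q<n/6$. Under any hyperprior with a density and finite second moments on these models, no pointwise estimator, neural or otherwise, has vanishing risk.
- A counterexample to Proposition 4.1 of TS under its own hypotheses, for every smoothness bandwidth $M\ge1$.

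Section 2 fixes the setting. Section 3 constructs the indistinguishable models, and Section 4 derives the accuracy limits. The longer proofs are in the Appendices.

## 2. Background on the model and its estimation

### 2.1. Spatial model

Put $n=\ell_{\max}+1$ and $Z_\ell=\frac{2\ell+1}{4\pi}P_\ell$, where $P_\ell$ is the Legendre polynomial. The model of TS is the zero-mean Gaussian field $\xi$ on $\mathbb S^2$ with covariance

$$
B_\sigma(x,y)=\sum_{\ell<n}\sigma_\ell(x)\,\sigma_\ell(y)\,Z_\ell(x\cdot y). \tag{1}
$$

The *spectral functions* $\sigma_\ell$ are positive, and $f_\ell(x)=\sigma_\ell^2(x)$ is the *local spectrum*. Given $\sigma$, the ensemble members $\xi^{(1)},\dots,\xi^{(K)}$ are independent copies of $\xi$.

We identify a finite sequence $g=(g_\ell)$ with its *kernel*, the polynomial $g[t]=\sum_\ell g_\ell Z_\ell(t)$. Errors are measured in the norm

$$
\|g\|^2=\frac1{n^2}\sum_{\ell<n}(2\ell+1)\,g_\ell^2 .
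$$

Its weights sum to one and are proportional to those in the loss function of TS.

### 2.2. Pointwise estimators

Choose coordinates so that the point of interest is the north pole $e$. Write $\theta$ for co-latitude, $t=x_3=\cos\theta$ and $w=1-t^2$. Let $\bar\xi(t)$ be the mean of $\xi$ over the circle $x_3=t$.

The impulse response of an isotropic filter centred at $e$ is constant on these circles. Hence the output of the filter at $e$ is a linear functional of $\bar\xi$. This includes the identity filter, since $\xi(e)=\bar\xi(1)$.

**Definition 2.1.** An estimator at $e$ is *pointwise* if it is a measurable function of $\bar\xi^{(1)},\dots,\bar\xi^{(K)}$.

Both estimators of TS are pointwise. The definition also allows infinitely many filters, covariances between bands, and filters that change with $K$.

The process $\bar\xi$ is Gaussian with mean zero. Its covariance $\Gamma_\sigma(t,t')$ is the mean of (1) over the longitudes of $x$ and $y$. Thus the distribution of a pointwise estimator depends on $\sigma$ only through $\Gamma_\sigma$.

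### 2.3. Local stationarity and smoothness

We use the following quantitative form of the two smoothness constraints of TS. Put $\nu_\ell=(\ell+\frac12)/n$.

**Definition 2.2.** The class $\mathcal S_r(n,\Lambda)$ consists of the models $\sigma_\ell(x)=S(x,\nu_\ell)$ in which $S\in C^\infty(\mathbb S^2\times\mathbb R)$ is even in $\nu$, positive for $|\nu|<1$, zero for $|\nu|\ge1$, and satisfies

$$
\bigl|\partial_\rho^{\,i}\partial_\nu^{\,j}S(x(\rho),\nu)\bigr|\le\Lambda^{-i},\qquad 0\le i,j\le r, \tag{2}
$$

along every unit-speed great circle $x(\rho)$.

For $r\ge4$, covariances in this class decay on the scale $L=1/n$ (Appendix A). We set

$$
\varepsilon=L/\Lambda=1/(n\Lambda).
$$

Condition (2) bounds several derivatives uniformly, whereas TS control one derivative in mean square. The symbol $\lesssim$ hides constants that depend at most on $r$.

## 3. Models with identical filter outputs

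We first construct pairs of models with the same $\Gamma_\sigma$. We then show that such coincidences are the rule among polynomial models.

### 3.1. An explicit construction

A spatial gradient in $\sigma_\ell$ lets the non-zonal part of the driving noise contribute to the circular means. This contribution is quadratic in the gradient. We balance a change in it against changes in the curvature of $\sigma_\ell$ and in its value at the pole.

Let $\mu=\Lambda^{-2}$, $X_i=x_i/\Lambda$ for $i=1,2$, and $W=X_1^2+X_2^2=\mu w$. Take any sequence $\eta$ that vanishes for $\ell>n-4$. Define the sequences $\delta,h,F,g$ through their kernels:

$$
\begin{aligned}
\delta[t]&=-\tfrac{\mu}{2}(1-t^2)\,\eta[t], &\qquad h[t]&=\eta[t]-\delta[t],\\
F'[t]&=\eta[t]+4\mu\,h[t], & g[t]&=-2t\,\eta[t]-F[t].
\end{aligned} \tag{3}
$$

The constant of integration in $F$ is arbitrary. All four kernels have degree less than $n$. Put

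$$
\begin{aligned}
A(x)&=1+W+\tfrac13\,(X_1+X_1^2-X_2^2),\\
b_\ell(x)&=\delta_\ell+h_\ell W+3g_\ell X_1-6h_\ell\,(X_1^2-X_2^2).
\end{aligned} \tag{4}
$$

**Proposition 3.1.** *The function*

$$
E(x,y)=\sum_{\ell<n}\bigl(A(x)b_\ell(y)+b_\ell(x)A(y)\bigr)Z_\ell(x\cdot y)
$$

*has zero mean over the longitudes of $x$ and $y$. Consequently, for any numbers $s_\ell>0$, any real $\lambda$ and any continuous $z(t)$, the spectral functions*

$$
\sigma^\pm_\ell(x)=z(t)\Bigl(s_\ell A(x)\pm\lambda\,\frac{b_\ell(x)}{s_\ell}\Bigr) \tag{5}
$$

*satisfy*

$$
\Gamma_{\sigma^+}=\Gamma_{\sigma^-},\qquad f^+(e)-f^-(e)=4\lambda z(1)^2\,\delta .
$$

*Proof.* Let $\psi$ be the difference of the longitudes of $x$ and $y$. Put

$$
u=\sqrt{w_xw_y}\cos\psi,\qquad v=\sqrt{w_xw_y}\sin\psi,\qquad c=x\cdot y=t_xt_y+u .
$$

Then $w_xw_y=u^2+v^2$. Expanding $(c-u)^2=(1-w_x)(1-w_y)$ gives

$$
w_x+w_y=1-c^2+2cu+v^2 . \tag{6}
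$$

First average $E$ over joint rotations of $x$ and $y$ about the polar axis. These leave $c,u,v$ unchanged. Products of terms with different azimuthal orders disappear. The product $2X_1(x)X_1(y)$ becomes $\mu u$, and the corresponding product for $X_1^2-X_2^2$ becomes $\mu^2(u^2-v^2)$. With all kernels evaluated at $c$, the average is

$$
\begin{aligned}
&\delta\,(2+W_x+W_y)+h\,(W_x+W_y+2W_xW_y)+\mu gu-2\mu^2h\,(u^2-v^2)\\
&\quad=2\delta+\mu\eta\,(w_x+w_y)+\mu gu+4\mu^2hv^2\\
&\quad=\bigl(2\delta+\mu(1-c^2)\eta\bigr)+\mu u\,(2c\eta+g)+\mu v^2(\eta+4\mu h)\\
&\quad=-\mu\,\bigl(uF[c]-v^2F'[c]\bigr).
\end{aligned}
$$

The last two steps use (6) and (3). Since $\partial_\psi v=u$ and $\partial_\psi c=-v$, the result equals $-\mu\,\partial_\psi(vF[c])$. Its mean over $\psi$ is zero.

The remaining claims follow from $B_{\sigma^+}-B_{\sigma^-}=2\lambda z(t_x)z(t_y)E$, together with $A(e)=1$ and $b_\ell(e)=\delta_\ell$. ∎

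### 3.2. Almost every polynomial model is ambiguous

In their discussion of identifiability, TS take the spectral functions to be band-limited in space. Let $V_Q$ be the vector space of arrays $(\sigma_\ell)_{\ell<n}$ of real spherical polynomials of degree at most $Q$. Let $V_Q^+$ be the open subset of strictly positive arrays.

**Theorem 3.2.** *Let $Q\ge2$ and $n>6Q$.*

*(a) Lebesgue-almost every $\sigma\in V_Q^+$ belongs to a smooth $(n-6Q)$-parameter family in $V_Q^+$ whose members have the same $\Gamma_\sigma$ and pairwise different local spectra at $e$.*

*(b) Let the hyperprior have a Lebesgue density on $V_Q^+$ and finite second moments. Then there is $c_*>0$, independent of $K$, such that every pointwise estimator satisfies*

$$
\mathbb E\,\|\widehat\sigma-\sigma(e)\|^2\ge c_* .
$$

*If the hyperprior is rotation invariant, the same bound holds for the loss averaged over the sphere.*

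The proof is in Appendix B. Up to normalization, the averaged loss is the one on which TS train their network. The hyperprior in (b) may be concentrated arbitrarily close to a stationary model with a smooth positive spectrum.

## 4. Accuracy limits

We now quantify the ambiguity, show that neighbouring points reduce it, and revisit the linear estimator.

### 4.1. The error floor of pointwise estimators

**Theorem 4.1.** *For every integer $r\ge4$ there are positive constants $c_r,C_r,n_r$ with the following property. If $n\ge n_r$, $1/n\le\Lambda\le1$ and $K\ge1$, then*

$$
c_r\,\varepsilon^2\ \le\ \inf_{\widehat f\ \mathrm{pointwise}}\ \sup_{\sigma\in\mathcal S_r(n,\Lambda)}\mathbb E\,\|\widehat f-f(e)\|\ \le\ C_r\bigl(\varepsilon^2+K^{-3/8}\bigr).
$$

*The upper bound is attained by a linear function of the sample variances of $2n$ isotropic filter outputs.*

The proof is in Appendix C. The two bounds have the same order once $K\ge\varepsilon^{-16/3}$, uniformly in the resolution $n$. Beyond that size, neither more members nor nonlinear processing improves the order of the worst-case error. Assuming more derivatives does not improve it either, because the exponent 2 is the same for every $r\ge4$.

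### 4.2. Five points give a smaller error

The floor is caused by processing each point separately.

**Theorem 4.2.** *Let $r\ge4$, $1/n\le\Lambda\le1$ and $K\ge\varepsilon^{-6}$. There is an estimator $\widetilde f$, computed from sample variances of isotropic filter outputs at $e$ and at four other points, such that*

$$
\sup_{\sigma\in\mathcal S_r(n,\Lambda)}\mathbb E\,\|\widetilde f-f(e)\|\lesssim\varepsilon^{13/6}.
$$

The leading bias of the estimator in Theorem 4.1 is determined by $\sigma_\ell\Delta\sigma_\ell$ at $e$, where $\Delta$ is the Laplacian. Appendix D estimates this term with a five-point difference and subtracts it.

### 4.3. The linear estimator of Tsyrulnikov and Sotskiy

Definition 4.1 of TS calls a spectrum *smooth with the bandwidth $M$* if it is a cosine polynomial of degree at most $M$ in $\vartheta(\ell)=\pi\log(\ell+1)/\log n$. Their Proposition 4.1 assumes such local spectra. It asserts that $M+1$ filters can be chosen for each $K$ so that the mean absolute error of the linear estimator tends to zero. The mean includes averaging over the stationary hyperprior.

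This class differs from $\mathcal S_r$, so it needs a separate argument. The estimator is linear in the sample band variances. Each of its components is therefore a quadratic form in the ensemble.

**Theorem 4.3.** *Let $n\ge2$, $M\ge1$ and $0<a<1/n$. There is a rotation-invariant hyperprior with these properties:*

1. *The spectral functions are positive spherical polynomials, and every local spectrum is smooth with the bandwidth $M$.*
2. *The non-stationarity length scale, as defined by TS, tends to infinity as $a\to0$.*
3. *For every $K$, every point $x$, and every estimator whose components are non-random quadratic forms in the ensemble,*
$$
\mathbb E\,\|\widehat f-f(x)\|\ge c(n)\,a^2,
$$
*where $c(n)>0$ depends only on $n$.*

The proof is in Appendix E. It follows that Proposition 4.1 of TS does not hold as stated. The gap is in their Appendix G, which uses transfer functions with a cusp of order $\beta<1$. The non-stationarity bound applied there was derived in their Appendix F for transfer functions with a bounded derivative.

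## 5. Discussion and conclusions

Isotropic filters evaluated at one point see only the circular means about that point. These means do not determine the local spectrum, even when their distribution is known exactly. On the smooth class $\mathcal S_r$, the resulting worst-case error has order $(L/\Lambda)^2$. A linear function of band variances already attains this order.

The results do not conflict with the experiments of TS. With small ensembles, a well-trained network can greatly reduce sampling error, and the floor may be unimportant. For large ensembles, Theorem 4.2 suggests giving the network band variances from a few neighbouring points as additional inputs.

Several questions remain. Theorem 4.1 concerns a given point, and for the area-averaged loss Theorem 3.2 gives a positive floor without an order in $L/\Lambda$. We do not claim that the exponents $3/8$ and $13/6$ are optimal. Nor do we exclude consistent *nonlinear* pointwise estimators when all local spectra are known to lie in one linear space of dimension much less than $n$.

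## Appendix A. Smooth spectra and localized kernels

A *profile* is an even, smooth, compactly supported function $\gamma(\nu)$. It defines the sequence $\gamma_\ell=\gamma(\nu_\ell)$, $\ell\ge0$. Let $|\gamma|_j$ be the largest supremum norm of its derivatives of orders $0,\dots,j$. In this appendix, $a=1/n$.

By the Legendre recurrence, the kernel $t\,\gamma[t]$ has the coefficients $(\ell\gamma_{\ell-1}+(\ell+1)\gamma_{\ell+1})/(2\ell+1)$. Hence $(1-t)\gamma[t]$ is the kernel of the profile

$$
D\gamma(\nu)=\gamma(\nu)-\frac{\gamma(\nu+a)+\gamma(\nu-a)}2-a\,\frac{\gamma(\nu+a)-\gamma(\nu-a)}{4\nu}.
$$

The last numerator vanishes at $\nu=0$, because $\gamma$ is even. Therefore

$$
D\gamma(\nu)=-\frac12\int_{-a}^{a}(a-|y|)\,\gamma''(\nu+y)\,dy-\frac a4\int_0^1\!\!\int_{-a}^{a}\gamma''(\tau\nu+y)\,dy\,d\tau .
$$

Thus $D$ enlarges supports by at most $1/n$, and

$$
|D\gamma|_j\le n^{-2}|\gamma|_{j+2},\qquad n^2D\gamma\to-\tfrac12\bigl(\gamma''+\gamma'/\nu\bigr)\ \text{ uniformly as } n\to\infty. \tag{A.1}
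$$

We need a standard localization estimate (cf. Narcowich et al., 2006). If $\gamma$ is supported in $[-1,1]$, then

$$
\bigl|\gamma[\cos\theta]\bigr|\lesssim|\gamma|_4\;n^2(1+n\theta)^{-4}. \tag{A.2}
$$

Indeed, $|P_\ell|\le1$ gives $|\gamma[t]|\lesssim n^2|\gamma|_0$. The same bound for $D^2\gamma$ gives $(1-t)^2|\gamma[t]|\lesssim n^{-2}|\gamma|_4$. Finally, $1-\cos\theta\ge2\theta^2/\pi^2$.

For a function $G(\theta)$, define the sequence $\Pi G$ by

$$
(\Pi G)_\ell=2\pi\int_0^\pi G(\theta)P_\ell(\cos\theta)\sin\theta\,d\theta,\qquad \ell<n .
$$

The map $\Pi$ recovers a sequence of length $n$ from its kernel. Bessel's inequality gives

$$
\|\Pi G\|^2\le\frac{8\pi^2}{n^2}\int_0^\pi G(\theta)^2\sin\theta\,d\theta, \tag{A.3}
$$

with equality for such kernels.

## Appendix B. Proof of Theorem 3.2

We use the rank criterion for local identifiability (cf. Rothenberg, 1971). The map $\sigma\mapsto\Gamma_\sigma$ is quadratic on all of $V_Q$. We find one point where its differential is nearly onto and has many null vectors that change $\sigma(e)$. Below, $\mathcal P_j$ denotes the real polynomials in $t$ of degree at most $j$.

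### B.1. Band structure

With $\varphi$ the longitude, an element of $V_Q$ has the form

$$
\sigma_\ell(x)=\sum_{m=0}^{Q}w^{m/2}\operatorname{Re}\bigl(e^{im\varphi}p_{\ell m}(t)\bigr).
$$

Here $p_{\ell m}$ is an arbitrary complex polynomial of degree at most $Q-m$, and $p_{\ell0}$ is real. The addition theorem gives

$$
\Gamma_\sigma(t,t')=\sum_{\ell<n}\ \sum_{m\le\min(\ell,Q)}c_{\ell m}\operatorname{Re}\bigl(u_{\ell m}(t)\overline{u_{\ell m}(t')}\bigr),\qquad u_{\ell m}=p_{\ell m}\,w^mP_\ell^{(m)}, \tag{B.1}
$$

where $c_{\ell m}>0$ and $P_\ell^{(m)}$ is the $m$th derivative.

The polynomial $u_{\ell m}$ has degree at most $\ell+Q$. Integrating by parts $m$ times shows that it is orthogonal to all polynomials of degree less than $\ell-Q$. So its real and imaginary parts lie in

$$
\mathcal E_\ell=\operatorname{span}\{P_j:\ j\ge0,\ |j-\ell|\le Q\}.
$$

Hence $\Gamma_\sigma$ lies in the space $\mathcal B$ of symmetric sums $\sum G_{jk}P_j(t)P_k(t')$ with $j,k\le n-1+Q$ and $|j-k|\le2Q$.

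### B.2. A point where the differential is nearly onto

Put $z(t)=(2+t)^{Q-2}$ and take $\Lambda=1$ in (4). For every $\ell$, let

$$
\sigma^*_\ell(x)=z(t)A(x)+\operatorname{Re}(x_1+ix_2)^3,
$$

omitting the last term if $Q=2$. Thus $p_{\ell0}=z(1+w)$, $p_{\ell1}=p_{\ell2}=z/3$ and, for $Q\ge3$, $p_{\ell3}=1$. Positivity of $\sigma^*$ is not needed.

Let $\mathcal R$ be the range of $d\Gamma$ at $\sigma^*$. Write $u\odot v=u(t)v(t')+v(t)u(t')$. By (B.1), $\mathcal R$ contains

$$
u_{\ell m}\odot v\qquad\text{for all } v\in\mathcal U_{\ell m}:=w^mP_\ell^{(m)}\,\mathcal P_{Q-m}. \tag{B.2}
$$

We claim that

$$
\dim\mathcal R\ge\dim\mathcal B-(6Q-3). \tag{B.3}
$$

Fix $\ell$, and let $\tau(v)$ be the coefficient of $P_{\ell+Q}$ in $v$. The *top row* of $u\odot v$, meaning the coefficient of $P_{\ell+Q}(t')$, is $\tau(u)v+\tau(v)u$. We first show that the top rows of the elements (B.2) span $\mathcal E_\ell$.

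For $m=0$, and for $m=2$ when $\ell\ge2$, the polynomial $u=u_{\ell m}$ has degree exactly $\ell+Q$. The map $v\mapsto\tau(u)v+\tau(v)u$ is then injective on $\mathcal U_{\ell m}$. Indeed, if the image is zero, applying $\tau$ gives $\tau(v)=0$, and hence $v=0$. The top rows therefore include $\mathcal U_{\ell0}$ and $\mathcal U_{\ell2}$, the latter being zero for $\ell<2$.

For $m=1$ and $\ell\ge1$, we have $\tau(u_{\ell1})=0$. Choosing $v=t^{Q-1}wP_\ell'$ gives a nonzero multiple of $zwP_\ell'$ as the top row.

Legendre's equation gives

$$
w^2P_\ell''=2twP_\ell'-\ell(\ell+1)wP_\ell .
$$

So $\mathcal U_{\ell0}+\mathcal U_{\ell2}$ contains $twP_\ell'\,\mathcal P_{Q-2}$. Since $z(0)\ne0$, the span of the top rows contains

$$
P_\ell\,\mathcal P_Q+wP_\ell'\,\mathcal P_{Q-1}.
$$

For $\ell=0$, this space is $\mathcal E_0$. For $\ell\ge1$, the polynomials $P_\ell$ and $wP_\ell'$ are coprime and have degrees $\ell$ and $\ell+1$. The two summands therefore intersect in dimension $\max(Q-\ell,0)$. Their sum has dimension $2Q+1-\max(Q-\ell,0)=\dim\mathcal E_\ell$, as required.

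Now take an element of $\mathcal B$ whose indices are at most $\ell+Q$. Its row $\ell+Q$ lies in $\mathcal E_\ell$. We can remove this row, and by symmetry the matching column, by subtracting a combination of the elements (B.2) at level $\ell$. Doing so for $\ell=n-1,\dots,0$ shows that

$$
\mathcal B=\mathcal R+\mathcal B_0,
$$

where $\mathcal B_0$ consists of the symmetric polynomials of degree less than $Q$ in each variable. Its dimension is $Q(Q+1)/2$, which proves (B.3) for $Q\le6$.

For $Q\ge7$, use $m=3$. The elements

$$
(w^3P_{i+3}''')\odot(t^jw^3P_{i+3}'''),\qquad i,j\ge0,\quad i+j\le Q-7,
$$

lie in $\mathcal R\cap\mathcal B_0$. They are independent, because their parts of highest total degree are nonzero multiples of the distinct polynomials $t^{i+6}\odot t^{i+j+6}$. There are $(Q-6)(Q-5)/2$ of them. The codimension of $\mathcal R$ is thus at most $6Q-15$, and (B.3) follows.

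### B.3. Null vectors and the generic rank

By Proposition 3.1, each array $(z\,b_\ell)_{\ell<n}$ is a null vector of $d\Gamma$ at $\sigma^*$. The cubic term of $\sigma^*$ plays no role here: $z\,b_\ell$ has azimuthal orders $0,1,2$ only, and (B.1) does not couple different orders.

The value of this null vector at $e$ is $z(1)\delta$. By (3), these values fill a space of dimension $n-3$ as $\eta$ varies. Together with (B.3), this shows that the differential of

$$
\Phi:\ \sigma\mapsto(\Gamma_\sigma,\sigma(e))
$$

has rank at least $\dim\mathcal B+n-6Q$ at $\sigma^*$.

Both $\Gamma$ and $\Phi$ are polynomial maps. Outside a proper algebraic subset of $V_Q$, both differentials have their maximal ranks. Since $\operatorname{rank}d\Gamma\le\dim\mathcal B$, at such a point

$$
\operatorname{rank}d\Phi-\operatorname{rank}d\Gamma\ge n-6Q .
$$

Take such a point in $V_Q^+$. Choose a maximal set $\alpha$ of components of $\Gamma$ with independent differentials. Add a set $\beta$ of $n-6Q$ of the numbers $\sigma_\ell(e)$, keeping the differentials independent. Complete these to coordinates $(\alpha,\beta,\omega)$ on a small coordinate box in $V_Q^+$.

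The rank of $d\Gamma$ is constant on the box, so there $\Gamma$ depends on $\alpha$ alone. Varying $\beta$ with $\alpha$ and $\omega$ fixed proves (a).

### B.4. The Bayes risk

Countably many such boxes cover almost all of $V_Q^+$. Suppose that $\sigma(e)$ were a measurable function of $\Gamma_\sigma$ on a set of positive Lebesgue measure. In one of the boxes, $\beta$ would then be a function of $\alpha$ on a set of positive measure. This contradicts Fubini's theorem. Since the hyperprior has a density,

$$
c_*:=\mathbb E\,\bigl\|\sigma(e)-\mathbb E[\sigma(e)\mid\Gamma_\sigma]\bigr\|^2>0 .
$$

Given $\Gamma_\sigma$, the circular means of the ensemble are independent of $\sigma$. No function of them can therefore have mean-square error below $c_*$. For a rotation-invariant hyperprior, $c_*$ is the same at all points, and integration over the sphere completes the proof. ∎

## Appendix C. Proof of Theorem 4.1

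### C.1. Lower bound

Fix a profile $s$ that is positive on $(-1,1)$ and zero elsewhere. Fix a nonzero profile $\eta$ supported in $\frac14\le|\nu|\le\frac12$. Let $n\ge24$.

The sequences in (3) are given by the profiles

$$
\delta=-\tfrac\mu2(2D-D^2)\eta,\qquad h=\eta-\delta,\qquad g=-2(\eta-D\eta)-F,
$$

$$
F(\nu)=\frac{\kappa(\nu-1/n)-\kappa(\nu+1/n)}{2n\nu},\qquad \kappa=\eta+4\mu h .
$$

The formula for $F$ follows from $(2\ell+1)P_\ell=P_{\ell+1}'-P_{\ell-1}'$. All these profiles are supported in $\frac18\le|\nu|\le\frac58$.

Recall that $\mu/n^2=\varepsilon^2\le1$. By (A.1), $|\delta|_{r+1}\lesssim\varepsilon^2$ and $|h|_{r+1}\lesssim1$. It follows that $|F|_r\lesssim(1+\mu)/n^2\lesssim1$ and $|g|_r\lesssim1$.

Let $b(x,\nu)$ be given by (4) with these profiles, and set

$$
S^\pm(x,\nu)=\frac{\lambda_0}{1+W}\Bigl(s(\nu)A(x)\pm\lambda\,\frac{b(x,\nu)}{s(\nu)}\Bigr).
$$

The quotient is taken to be zero for $|\nu|>\frac58$. These models have the form (5), with $z=\lambda_0/(1+W)$.

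We check that they belong to $\mathcal S_r(n,\Lambda)$. The functions

$$
\frac1{1+W},\qquad\frac W{1+W},\qquad\frac{X_1}{1+W},\qquad\frac{X_1^2-X_2^2}{1+W}
$$

of $(X_1,X_2)\in\mathbb R^2$ are bounded and have bounded derivatives of every order. Along a great circle, the $i$th derivatives of $X_1$ and $X_2$, $i\ge1$, are at most $\Lambda^{-1}\le\Lambda^{-i}$ in modulus. By the chain rule, the four functions have $i$th derivatives $\lesssim\Lambda^{-i}$ for $i\le r$.

Moreover, $A/(1+W)\ge\frac12$, and $s$ is bounded below on $|\nu|\le\frac58$. A small constant $\lambda>0$ therefore makes $S^\pm$ positive for $|\nu|<1$. A small constant $\lambda_0>0$ then ensures (2). Neither constant depends on $n$ or $\Lambda$.

By Proposition 3.1, a pointwise estimator has the same distribution under both models. The two-point argument (see Tsybakov, 2009) reduces here to the triangle inequality:

$$
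\max_\pm\ \mathbb E_\pm\|\widehat f-f^\pm(e)\|\ \ge\ \tfrac12\|f^+(e)-f^-(e)\|=2\lambda\lambda_0^2\,\|\delta\| .
$$

The profile $\delta/\varepsilon^2$ does not depend on $\Lambda$. By (A.1) and convergence of Riemann sums,

$$
\frac{\|\delta\|^2}{\varepsilon^4}\longrightarrow\frac12\int_0^1\Bigl(\eta''+\frac{\eta'}\nu\Bigr)^2\nu\,d\nu\qquad(n\to\infty).
$$

The limit is positive, since $(\nu\eta')'\equiv0$ would force $\eta\equiv0$. This proves the lower bound for all sufficiently large $n$.

### C.2. Upper bound

We use a lag-window estimator, which is a spherical analogue of the distribution of Rihaczek (1968). Put $R=K^{1/8}$. Let $\mathcal G_\ell$ be convolution with $P_\ell(\cos\theta)\mathbf 1\{\theta\le R/n\}$. Define

$$
d_\ell^\pm=\frac1K\sum_{k=1}^K\bigl((I\pm\mathcal G_\ell)\xi^{(k)}(e)\bigr)^2,\qquad \widehat f_\ell=\frac{d_\ell^+-d_\ell^-}4 .
$$

Then $\widehat f=\Pi(\mathbf 1\{\theta\le R/n\}\widehat B)$, where $\widehat B(\theta)=K^{-1}\sum_k\xi^{(k)}(e)\,\bar\xi^{(k)}(\cos\theta)$.

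Let $\bar S(\theta,\nu)$ be the circular mean of $S$. The expectation of $\widehat B$ is

$$
\bar B(\theta)=\sum_{\ell<n}S(e,\nu_\ell)\,\bar S(\theta,\nu_\ell)\,Z_\ell(\cos\theta).
$$

For each fixed $\theta$, apply (A.2) to the profile $S(e,\cdot)\bar S(\theta,\cdot)$. This gives $|\bar B(\theta)|\lesssim n^2(1+n\theta)^{-4}$.

Both $\xi(e)$ and $\bar\xi(t)$ have variance at most $n^2/(4\pi)$. They are jointly Gaussian, so $\operatorname{Var}\widehat B(\theta)\lesssim n^4/K$. Using (A.3) inside and outside the window, we obtain

$$
\mathbb E\,\|\widehat f-\Pi\bar B\|\lesssim RK^{-1/2}+R^{-3}\lesssim K^{-3/8}. \tag{C.1}
$$

For the bias, expand $S$ along the meridians from $e$. The first-order terms cancel between opposite meridians. Hence (2) gives $|\bar S(\theta,\cdot)-S(e,\cdot)|_4\lesssim\theta^2/\Lambda^2$. Writing $f=f(e)$ and applying (A.2) again,

$$
\bigl|\bar B(\theta)-f[\cos\theta]\bigr|\lesssim\frac{\theta^2}{\Lambda^2}\,\frac{n^2}{(1+n\theta)^4}\le\frac{\varepsilon^2n^2}{(1+n\theta)^2}. \tag{C.2}
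$$

By (A.3), $\|\Pi\bar B-f\|\lesssim\varepsilon^2$. Together with (C.1), this proves the upper bound. ∎

## Appendix D. Proof of Theorem 4.2

Put $p_\ell=\frac14\sigma_\ell(e)\Delta\sigma_\ell(e)$. Continue the Taylor expansion along the meridians to fourth order. Odd terms cancel, and the second directional derivative has mean $\frac12\Delta S$. Therefore

$$
\bigl|\bar S(\theta,\cdot)-S(e,\cdot)-\tfrac14\theta^2\Delta S(e,\cdot)\bigr|_4\lesssim\theta^4/\Lambda^4. \tag{D.1}
$$

The same holds with the circular mean replaced by the mean over four equally spaced meridians. From (D.1) and (A.2),

$$
\bigl|\bar B(\theta)-f[\cos\theta]-\theta^2p[\cos\theta]\bigr|\lesssim\varepsilon^4n^2. \tag{D.2}
$$

We next estimate $p$. Let $y_0=e$, and let $y_1,\dots,y_4$ be equally spaced on the circle of radius $\rho=\varepsilon^{1/4}\Lambda$ about $e$. At each $y_i$, compute the estimator of Appendix C.2. Clip its components to $[0,1]$ and take square roots, obtaining $\widehat\sigma(y_i)$.

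Componentwise, $|\widehat\sigma_\ell-\sigma_\ell|^2\le|\widehat f_\ell-f_\ell|$. Since the weights of the norm sum to one, $\|\widehat\sigma-\sigma\|^2\le\|\widehat f-f\|$. The class is rotation invariant and $K^{-3/8}\le\varepsilon^{9/4}$. Hence

$$
\mathbb E\,\|\widehat\sigma(y_i)-\sigma(y_i)\|\lesssim\varepsilon,\qquad i=0,\dots,4 .
$$

Define

$$
\widehat p_\ell=\frac{\widehat\sigma_\ell(e)}{\rho^2}\Bigl(\frac14\sum_{i=1}^4\widehat\sigma_\ell(y_i)-\widehat\sigma_\ell(e)\Bigr).
$$

All values of $\sigma$ and $\widehat\sigma$ lie in $[0,1]$. The four-meridian form of (D.1) thus gives

$$
\mathbb E\,\|\widehat p-p\|\lesssim\frac{\varepsilon}{\rho^2}+\frac{\rho^2}{\Lambda^4}=\frac{2\varepsilon^{1/2}}{\Lambda^2}. \tag{D.3}
$$

Finally, put $R_1=\varepsilon^{-1/6}$ and $\chi=\mathbf 1\{\theta\le R_1/n\}$, and let

$$
\widetilde f=\widehat f(e)-\Pi\bigl(\chi\,\theta^2\,\widehat p[\cos\theta]\bigr).
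$$

With all kernels evaluated at $\cos\theta$, the error is

$$
\widetilde f-f=(\widehat f-\Pi\bar B)+\Pi\bigl((1-\chi)(\bar B-f)\bigr)+\Pi\bigl(\chi(\bar B-f-\theta^2p)\bigr)+\Pi\bigl(\chi\theta^2(p-\widehat p)\bigr).
$$

Bound the four terms by (C.1), (C.2), (D.2) and (D.3), respectively, using (A.3) for the last three. This yields

$$
\mathbb E\,\|\widetilde f-f\|\lesssim\varepsilon^{9/4}+\frac{\varepsilon^2}{R_1}+\varepsilon^4R_1+\frac{R_1^2}{n^2}\,\frac{\varepsilon^{1/2}}{\Lambda^2}\lesssim\varepsilon^{13/6}.\qquad∎
$$

## Appendix E. Proof of Theorem 4.3

The mean of a quadratic form depends only on the covariance averaged over the hyperprior. We exploit this in the manner of convex-hull arguments for linear estimators (cf. Donoho et al., 1990).

Take the positive spectra $p_\ell\propto1$ and $q_\ell\propto2+\cos\vartheta(\ell)$, $\ell<n$, normalized by $p[1]=q[1]=1$. They are distinct, and both are smooth with the bandwidth $M$ for every $M\ge1$. Define

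$$
\zeta_p(x)=\sum_{\ell<n}\sum_{|m|\le\ell}\sqrt{p_\ell}\;\epsilon_{\ell m}\,Y_{\ell m}(Ox).
$$

Here $Y_{\ell m}$ are real orthonormal spherical harmonics, $\epsilon_{\ell m}$ are independent fair signs, and $O$ is an independent uniform rotation. The field $\zeta_p$ is isotropic, with mean zero and covariance $p[x\cdot y]$. The sum has $n^2$ terms, so the Cauchy–Schwarz inequality gives $|\zeta_p|\le n$. Define $\zeta_q$ in the same way.

Let the hyperprior choose each row of the following table with probability $\frac14$. In the covariance column, $c=x\cdot y$.

| Row | $\sigma_\ell(x)$ | Mean covariance | Mean local spectrum |
|---|---|---|---|
| 1 | $\sqrt{p_\ell}$ | $p[c]$ | $p$ |
| 2 | $\sqrt{q_\ell}$ | $q[c]$ | $q$ |
| 3 | $(1+a\zeta_q(x))\sqrt{p_\ell}$ | $p[c]+a^2p[c]\,q[c]$ | $(1+a^2)\,p$ |
| 4 | $(1+a\zeta_p(x))\sqrt{q_\ell}$ | $q[c]+a^2p[c]\,q[c]$ | $(1+a^2)\,q$ |

Property 1 holds because $an<1$ and every local spectrum is a multiple of $p$ or $q$.

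The length scale of TS is defined by $\Lambda^{-2}\,\mathbb E\xi^2=\sum_\ell\frac{2\ell+1}{4\pi}\mathbb E|\nabla\sigma_\ell|^2$. The right-hand side is a fixed multiple of $a^2$, and $\mathbb E\xi^2\ge1$. This gives property 2.

Given $\sigma$, the members are independent and have mean zero. So the expectation of a quadratic form in the ensemble is a linear function of $B_\sigma$. Let $m_i$ be the expectation of $\widehat f$ in row $i$. The covariance column shows that

$$
m_3-m_1=m_4-m_2 .
$$

Let $\beta_i$ be the expectation of $\widehat f-f(x)$ in row $i$. The last column then gives

$$
\beta_3-\beta_1-\beta_4+\beta_2=a^2(q-p).
$$

By Jensen's inequality and the triangle inequality,

$$
\mathbb E\,\|\widehat f-f(x)\|\ge\frac14\sum_{i=1}^4\|\beta_i\|\ge\frac{a^2}4\,\|p-q\| .
$$

This is property 3, with $c(n)=\|p-q\|/4$. ∎

## References

Anderes, E., Guinness, J., 2016. A generalized quadratic estimate for random field nonstationarity. arXiv:1603.03496.

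Dahlhaus, R., 1997. Fitting time series models to nonstationary processes. Ann. Statist. 25, 1–37.

Donoho, D.L., Liu, R.C., MacGibbon, B., 1990. Minimax risk over hyperrectangles, and implications. Ann. Statist. 18, 1416–1437.

Faÿ, G., Guilloux, F., 2008. Consistency of a needlet spectral estimator on the sphere. arXiv:0807.2162.

Higdon, D., Swall, J., Kern, J., 1999. Non-stationary spatial modeling. In: Bayesian Statistics 6. Oxford University Press, 761–768.

Kozek, W., Riedel, K., 1994. Quadratic time-varying spectral estimation for underspread processes. In: Proc. IEEE Symposium on Time-Frequency and Time-Scale Analysis, 460–463. arXiv:1803.05582.

Marceca, F., Romero, J.L., Speckbacher, M., 2026. Sample rates for covariance estimation on the sphere. arXiv:2612.37746.

Mélard, G., Herteleer, A., 1989. Contributions to evolutionary spectral theory. J. Time Ser. Anal. 10, 41–63.

Narcowich, F.J., Petrushev, P., Ward, J.D., 2006. Localized tight frames on spheres. SIAM J. Math. Anal. 38, 574–594.

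Neumann, M.H., von Sachs, R., 1997. Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. Ann. Statist. 25, 38–76.

Pannekoucke, O., Berre, L., Desroziers, G., 2007. Filtering properties of wavelets for local background-error correlations. Q. J. R. Meteorol. Soc. 133, 363–379.

Priestley, M.B., 1965. Evolutionary spectra and non-stationary processes. J. R. Stat. Soc. B 27, 204–237.

Rihaczek, A.W., 1968. Signal energy distribution in time and frequency. IEEE Trans. Inform. Theory 14, 369–374.

Rothenberg, T.J., 1971. Identification in parametric models. Econometrica 39, 577–591.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer.

Tsyrulnikov, M., Sotskiy, A., 2024. Regularization of the ensemble Kalman filter using a non-parametric, non-stationary spatial model. Spatial Statistics, doi:10.1016/j.spasta.2024.100870. arXiv:2306.14318.
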